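\documentclass[hidelinks,onefignum,onetabnum]{siamonline250211}

\usepackage{amsmath,amssymb,mathtools,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}

\newsiamremark{remark}{Remark}
\newsiamthm{defn}{Definition}
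\newsiamthm{assumption}{Assumption}

\headers{Efficient Koopman Inference at Large Volume}{}
\title{Koopman Inference Attains the Cram\'er--Rao Bound for Large-Volume Reaction Networks near Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rates of a stochastic mass-action network can be estimated from state pairs at a fixed lag by taking the logarithm of a small Koopman matrix. This avoids the state space of the Chemical Master Equation, apparently at the price of statistical efficiency. We prove that the price vanishes as the volume $\Omega$ grows, if the states are sampled in the fluctuations around a positive equilibrium. We assume moment bounds, nonredundant channels, and a lag at which the logarithm has the correct branch. For any sample size that tends to infinity at most polynomially in $\Omega$, a polynomial dictionary of fixed size and one weighted linear fit to the rows of the logarithm attain the Cram\'er--Rao bound of the exact transition likelihood. This holds for every linear combination of the rates, including those that the linear noise approximation at the equilibrium cannot identify. The proof expands the exact score in polynomials to all orders in $\Omega^{-1/2}$. For arbitrary initial concentrations in a compact subset of the positive orthant, the moments of a dictionary of degree $O(\log\Omega)$ retain the Fisher information up to any prescribed power of $1/\Omega$. An example shows that a fixed degree need not suffice there.
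\end{abstract}

\begin{keywords}
Koopman operator, extended dynamic mode decomposition, chemical master equation, matrix logarithm, Fisher information, system-size expansion
\end{keywords}

\begin{MSCcodes}
62M05, 62F12, 60J27, 65F60, 92C42
\end{MSCcodes}

% =============================================================================
\section{Introduction}
\label{sec:intro}
% =============================================================================

In a well-mixed reaction system of volume $\Omega$, the law of the copy numbers solves the Chemical Master Equation (CME), whose coefficients are linear in the rate vector $c$. Suppose that $m$ pairs of states $(X_i,Y_i)$ are recorded, with a fixed lag $h$ inside each pair. The exact likelihood sets the standard for estimating $c$ through the Cram\'er--Rao bound. It is built from transition probabilities on a state space that is infinite or grows as a power of $\Omega$.

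Dendukuri and Petzold~\cite{dp} avoid this state space. They evaluate a dictionary $\bpsi$ of observables on the data and form the moment matrices
\begin{equation}\label{eq:gram}
 \widehat\bG_0=\frac1m\sum_{i=1}^m\bpsi(X_i)\bpsi(X_i)^\top,\qquad
 \widehat\bG_1=\frac1m\sum_{i=1}^m\bpsi(Y_i)\bpsi(X_i)^\top .
\end{equation}
Extended dynamic mode decomposition (EDMD)~\cite{williams} and a matrix logarithm give
\begin{equation}\label{eq:edmd}
 \widehat\bK=\widehat\bG_1\widehat\bG_0^{-1},\qquad
 \widehat\bA=h^{-1}\log\widehat\bK ,
\end{equation}
and the rates are read from the species rows of $\widehat\bA$. They determine the order of the projection bias as $h\to0$ on a finite state space. They also report that deeper dictionaries can raise the variance, and that in a 13-state model the standard deviation is $6.05$ times the Cram\'er--Rao limit. Their conclusion is that the method gives up efficiency in return for a small matrix. We ask whether this exchange is necessary at large volume, where a small matrix is most needed.

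Near an equilibrium it is not. Let the dictionary span the polynomials of degree at most $q$. We keep~\eqref{eq:edmd} and change only the last step, fitting $c$ by weighted least squares to all rows of degree at most $p$. The required degrees are determined by the network. If $m\to\infty$ and $m=o(\Omega^{q+1-p})$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro_main}
 \frac{w^\top(\widehat c-c)}{(w^\top I_m^{-1}w)^{1/2}}\Longrightarrow N(0,1)
 \qquad\text{for every }w\ne0 ,
\end{equation}
where $I_m$ is the Fisher information of the exact CME transition likelihood. The data may be independent pairs near any positive equilibrium, or one trajectory near a linearly stable one. The reactions may have any order and the state space may be infinite, subject to moment bounds and a nonredundancy condition. The lag is fixed and subject to a branch condition, which is void if the Jacobian at the equilibrium has real eigenvalues. The estimator needs no simulation and no nonlinear optimization.

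The gain is more than a constant. In the same sampling regime, for networks without conservation laws, reading the rates from the species rows has an error of exact order $\Omega^{(q-1)/2}m^{-1/2}$ (Corollary~\ref{cor:species}). With the weighted fit, raising $q$ lowers the order of the bias bound and costs no asymptotic variance.

A Gaussian limit theorem cannot prove~\eqref{eq:intro_main}. Weak convergence gives no upper bound on Fisher information. Moreover, a change of rates can leave the Gaussian limit unchanged, and the estimator must be optimal in these directions too. We use three facts instead. The exact score is a polynomial in the fluctuations to every order in $\Omega^{-1/2}$. The generator raises the degree of a polynomial by $n$ only at order $\Omega^{-n/2}$. Finally, the logarithm makes the problem linear in $c$, so one fit resolves directions whose accuracies differ by powers of $\Omega$.

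The score expansion also holds away from equilibrium. For initial concentrations in a compact subset of the positive orthant, the entries of $\widehat\bG_1$ lose at most $\Omega^{-a}$ of the Fisher information per pair once $q\ge C_a\log\Omega$ (Theorem~\ref{thm:general}). Some growth is necessary. In a Schl\"ogl model with dispersed initial states, every fixed degree retains only a fraction $O(1/\Omega)$ of the information about the time scale (Proposition~\ref{prop:schlogl}).

Mauroy and Gon\c{c}alves~\cite{mauroy} used the logarithm of an EDMD matrix to identify vector fields. For deterministic systems near a fixed point, Ishikawa et al.~\cite{ishikawa} fit a large dictionary and keep a low-order block, as we do. Our weighting is Hansen's optimal weighting~\cite{hansen}, applied to the linearized sampling error derived in~\cite{dp}. It is classical that an estimating function is efficient when it spans the score~\cite{godambe}; Kessler and S{\o}rensen~\cite{kessler} build such functions from generator eigenfunctions. Our task is to show that a fixed dictionary spans the CME score accurately enough in every direction, and that the projected logarithm can replace exact conditional moments.

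The Fisher information of reaction networks has been computed within the linear noise approximation~\cite{komorowski}, bounded below through moments~\cite{ruess}, and evaluated on truncated state spaces~\cite{fox}. Scores are projected numerically onto chosen features in~\cite{sloppy}. Guy, Lar\'edo, and Vergu~\cite{guy} treat fixed-lag estimation for diffusions with small noise. Duval and Hoffmann~\cite{duval} prove that a moment estimator is efficient for a symmetric compound Poisson process when many jumps separate the observations. For general networks, neither the rate equation~\cite{craciun} nor the diffusion approximation~\cite{faul} need identify the rates.

The system-size expansion is due to van Kampen~\cite{vankampen}, and Kurtz~\cite{kurtz} proved its Gaussian term. Thomas and Grima~\cite{thomas} derive formal higher-order expansions of the distribution. Rigorous local results include those of Socoll and Barbour~\cite{socoll} for equilibrium laws and Konakov and Mammen~\cite{konakov} for chains with densities. We need a lattice expansion of all orders together with its derivative in $c$, and we prove it in Section~\ref{sec:score}. Throughout, the reaction set is known and all species are observed without error.

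% =============================================================================
\section{Reaction Networks at Large Volume}
\label{sec:networks}
% =============================================================================

We fix the volume scaling, pass to fluctuation coordinates, and record two identities for the exact score.

\subsection{Reaction network model}

\begin{defn}[Mass-action network at volume $\Omega$]
A network on $N$ species consists of $M$ distinct channels $(\nu_k,\zeta_k)$ with $\nu_k,\nu_k+\zeta_k\in\mathbb N_0^N$ and $\zeta_k\ne0$. For $v\in\R^M$, let
\begin{equation}\label{eq:generator}
\begin{gathered}
 \calA(v)=\sum_{k=1}^Mv_k\calA_k,\qquad
 (\calA_kf)(x)=\phi_k(x)[f(x+\zeta_k)-f(x)],\\
 \phi_k(x)=\Omega^{1-|\nu_k|}\prod_{s=1}^N\prod_{0\le n<\nu_{sk}}(x_s-n).
\end{gathered}
\end{equation}
For $c\in(0,\infty)^M$, the chain $X(t)$ has generator $\calA(c)$ and Koopman semigroup $\calK_tf(x)=\E_xf(X(t))$.
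\end{defn}

These rates differ from those of~\cite{dp} by known factors. Let $\kappa=\max\{1,|\nu_1|,\dots,|\nu_M|\}$. The jump vectors span a subspace $\calS$ of dimension $r$ and generate a lattice $\Lambda\subset\calS$. The rate equation is
\[
 \dot\xi_t=F(\xi_t),\qquad F(\xi)=\sum_kc_k\xi^{\nu_k}\zeta_k .
\]
The following assumption is in force throughout.

\begin{assumption}[Moment bounds]\label{ass:growth}
For rates in a compact neighborhood of the true vector, positive solutions of the rate equation exist for all $t\ge0$. For these rates and all large $\Omega$, the chain does not explode, and for every $\gamma,T>0$ there is a constant $C$ such that
\[
 \E_x(1+|X(t)|/\Omega)^\gamma\le C(1+|x|/\Omega)^\gamma
 \qquad(x\in\mathbb N_0^N,\ t\le T).
\]
\end{assumption}

Suppose that some positive vector $w$ has $w\cdot\zeta_k\le0$ whenever $|\nu_k|\ge2$, as in all five networks of~\cite{dp}. Then $V=(1+w\cdot x/\Omega)^\gamma$ satisfies $\calA(c)V\le CV$, and the assumption holds. The same is true for a one-species network whose highest-order channels all lower the count.

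\subsection{Fluctuation coordinates}

Fix $h>0$ and a compact set $\Xi\subset(0,\infty)^N$. Start the rate equation at $\xi\in\Xi$ and the chain at a state $x\in\Omega\xi+\calS$. Let
\[
 \eps=\Omega^{-1/2},\qquad
 \eta_t=\eps(X(t)-\Omega\xi_t)\in\calS,\qquad
 \eta=\eta_0,\quad\eta'=\eta_h .
\]
We use orthonormal coordinates on $\calS$. Constants do not depend on $\Omega$, $x$, $\xi$, or the rates in the neighborhood above. We write $W=O_*(\delta)$ if for every $\gamma\ge1$ there is a $C$ with
\[
 \|W\|_\gamma\coloneqq(\E_x|W|^\gamma)^{1/\gamma}\le C\delta(1+|\eta|)^C .
\]
A quantity is \emph{negligible} if it is $O(\Omega^{-a})$ for every $a$.

In these coordinates, $\phi_k=\eps^{-2}\prod_{s,n}(\xi_t+\eps\eta_t-n\eps^2)_s$, and a jump is a shift by $\eps\zeta_k$. Taylor expansion gives a series, finite on each polynomial,
\begin{equation}\label{eq:series}
 \calA(v)=\sum_{n\ge1}\eps^{n-2}\calT_n(v).
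\end{equation}
Call $|\alpha|+|\beta|$ the \emph{weight} of $\eta^\alpha\partial^\beta$. The operator $\calT_n(v)$ consists of terms of weight at most $n$ with $|\alpha|\le\kappa$ and $|\beta|\ge1$. Its part of weight exactly $n$ is the degree-$n$ Taylor term at $(\xi_t,0)$ of
\begin{equation}\label{eq:symbol}
 H_v(\xi,\theta)=\sum_kv_k\xi^{\nu_k}(e^{\zeta_k\cdot\theta}-1)
\end{equation}
along $\calS\times\calS$, with $\theta$ replaced by $\partial$.

The centering removes $\calT_1(c)=F(\xi_t)\cdot\nabla$. Hence $\eta_t$ has generator $\sum_{n\ge0}\eps^nL_n(t)$, where $L_n=\calT_{n+2}(c)$. The leading term
\[
 L_0(t)=(DF(\xi_t)\eta)\cdot\nabla+\frac12\sum_kc_k\xi_t^{\nu_k}(\zeta_k\cdot\nabla)^2
\]
generates the linear noise approximation. Started from $\eta$ at time $t$, this Gaussian process has a law $N(\Phi_t\eta,\Sigma_t)$ at time $h$. Since $\xi_t$ stays positive, $\Sigma_0$ is positive definite on $\calS$. We denote the density of $N(0,\Sigma_0)$ by $\varphi$.

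\begin{lemma}[Fluctuation moments]\label{lem:moments}
For every $\gamma\ge1$ and $t\le h$, we have $\|\eta_t\|_\gamma\le C(1+|\eta|)$.
\end{lemma}
\begin{proof}
Assumption~\ref{ass:growth} gives $\|\eta_t\|_{2\gamma}\le C(\eps^{-1}+|\eta|)$, which settles the case $|\eta|>\eps^{-1}$. Otherwise, let $T$ be the first time that $|\eta_t|>\eps^{-1}$. Before $T$, the drift of $\eta_t$ is at most $C(|\eta_t|+\eps)$, and jumps of size $O(\eps)$ occur at rate $O(\Omega)$. The Burkholder and Gronwall inequalities give
\begin{equation}\label{eq:stopped}
 \Bigl\|\sup_{t'\le t\wedge T}|\eta_{t'}|\Bigr\|_{2\gamma}\le C(|\eta|+\sqrt t+\eps).
\end{equation}
Thus $\Prb_x(T\le h)\le C\eps^{2\gamma}(1+|\eta|)^{2\gamma}$. The Cauchy--Schwarz inequality and the first bound control the contribution of this event.
\end{proof}

\subsection{The exact score}

Let $P(y)=\Prb_x(X(h)=y)$. The score of a pair is $U(x,y)=\nabla_c\log P(y)$. Let $R_k$ count the firings of channel $k$ in $[0,h]$, and let $\Theta_k=\int_0^h\phi_k(X(t))\,dt$. The density of a path depends on $c$ through $\prod_kc_k^{R_k}e^{-c_k\Theta_k}$. Assumption~\ref{ass:growth} bounds every $L^\gamma$ norm of $R_k$ and $\Theta_k$ by $C\Omega(1+\eps|\eta|)^\kappa$, locally uniformly in $c$. We may therefore differentiate under the integral. With $\partial_k=\partial/\partial c_k$, this gives $U_k=\E_x[R_k/c_k-\Theta_k\mid X(h)]$ and
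\begin{equation}\label{eq:crude}
 \|U\|_\gamma\le C\Omega(1+\eps|\eta|)^\kappa,\qquad
 |\partial_k^2P(y)|\le C\Omega^2(1+\eps|\eta|)^{2\kappa}.
\end{equation}
For a polynomial $f$, the covariation of the compensated counts with the martingale $\calK_{h-t}f(X(t))$ gives
\begin{equation}\label{eq:duhamel}
 \E_x[(v\cdot U)f(X(h))]=\int_0^h\calK_t\calA(v)\calK_{h-t}f(x)\,dt .
\end{equation}

% =============================================================================
\section{From the Exact Likelihood to Polynomial Observables}
\label{sec:score}
% =============================================================================

We expand the characteristic function of $\eta'$ at low frequencies and show that it is negligible at all other frequencies. Fourier inversion then yields the score. No equilibrium is assumed in this section.

\subsection{Smooth observables}

\begin{lemma}[Expansion of conditional expectations]\label{lem:weak}
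Let $f(\eta)=g(\eta)e^{\ii\theta\cdot\eta}$, where $g$ is a polynomial and $\theta\in\calS$. Put $e_t=\exp(\ii\theta\cdot\Phi_t\eta-\frac12\theta\cdot\Sigma_t\theta)$. For every $\ell\ge1$, uniformly in $t\le h$,
\begin{equation}\label{eq:weak}
 \E[f(\eta_h)\mid\eta_t=\eta]
 =e_t\sum_{0\le n<\ell}\eps^ng_n
 +O\bigl(\eps^\ell(1+|\eta|+|\theta|)^{\deg g+3\ell+\kappa}\bigr).
\end{equation}
Here $g_n$ is a polynomial in $(\eta,\theta)$ of degree at most $\deg g+3n$, with coefficients analytic in $(t,\xi,c)$. The term $e_tg_0$ is the expectation under the linear noise approximation.
\end{lemma}
\begin{proof}
Let $u_0$ be that Gaussian expectation. For $n\ge1$, use the Gaussian propagator and Duhamel's formula to solve
\[
 (\partial_t+L_0)u_n=-\sum_{j=1}^nL_ju_{n-j},\qquad u_n|_{t=h}=0 .
\]
Applying $L_j$ to $e_t$ times a polynomial raises the degree in $(\eta,\theta)$ by at most $j+2\le3j$. Propagation from $t'$ back to $t$ replaces $e_{t'}$ by $e_t$. After completing the square, it averages the polynomial over a Gaussian whose mean is linear in $(\eta,\theta)$, so it does not raise the degree. Thus $u_n=e_tg_n$ with the stated degree. Analyticity follows from that of the flow.

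We have $|e_t|\le1$, and each derivative of $e_t$ contributes a factor $O(|\theta|)$. When the generator acts on $u_n$, truncate its series before the power $\eps^{\ell-n}$. The Taylor remainder has order $\eps^{\ell-n}$ and weight at most
\[
 \max\{\ell-n+2,\kappa+1\}\le3(\ell-n)+\kappa .
\]
Hence $\sum_{n<\ell}\eps^nu_n$ solves the backward equation up to an error of the size in~\eqref{eq:weak}. Dynkin's formula and Lemma~\ref{lem:moments} complete the proof.
\end{proof}

\subsection{Oscillating observables}

The next lemma rules out information stored in the fine lattice structure of $P$. Let $\Lambda^*=\{\omega\in\calS:\omega\cdot\zeta_k\in2\pi\Z\text{ for all }k\}$.

\begin{lemma}[High frequencies]\label{lem:high}
The expectation $\E_xe^{\ii\omega\cdot X(h)}$ is negligible, uniformly over $|\eta|\le\Omega^{1/10}$ and $\omega\in\calS$ with $\operatorname{dist}(\omega,\Lambda^*)\ge\eps\Omega^{1/10}$.
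\end{lemma}
\begin{proof}
Let $\tau=\Omega^{-1/10}$. By Lemma~\ref{lem:moments}, $X(h-\tau)/\Omega$ lies in a fixed compact subset of $(0,\infty)^N$ except with negligible probability. By the Markov property, it suffices to bound $\E_xe^{\ii\omega\cdot X(\tau)}$ when $\xi=x/\Omega$ lies in that set.

Let $\Q$ be the law under which the channels fire as independent Poisson processes with intensities $\Omega\lambda_k(t)$, where $\lambda_k(t)=c_k\xi_t^{\nu_k}$. Under both laws, $X(t)=x+\sum_k\zeta_kR_k(t)$. Let $G$ be the event that $|\eta_t|\le1$ on $[0,\tau]$ and that there are at most $\Omega$ firings. On $G$,
\[
 w_k(t)\coloneqq\frac{c_k\phi_k(X(t-))}{\Omega\lambda_k(t)}-1=O(\eps),
\]
and $d\Prb_x/d\Q=e^Z$ with
\[
 Z=\sum_k\int_0^\tau\log(1+w_k)\,dR_k-\sum_k\int_0^\tau\Omega\lambda_kw_k\,dt .
\]
Stop when either constraint defining $G$ first fails. Under either law, $\sup|\eta_t|$ then has $L^\gamma$ norms $O(\sqrt\tau)$, as in~\eqref{eq:stopped}, and the number of firings has norms $O(\Omega\tau)$. The stopped $Z$ has compensator $O(\tau)$, predictable quadratic variation $O(\tau)$, and jumps $O(\eps)$. Its norms are therefore $O(\sqrt\tau)$. Hence the complement of $G'=G\cap\{|Z|\le\tau^{1/4}\}$ has negligible probability under both laws.

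In $e^Z$, replace the logarithm and the exponential by their Taylor polynomials of degree $n$, and call the result $\Upsilon$. On $G'$,
\[
 |e^Z-\Upsilon|\le C(\Omega\eps^{n+1}+\tau^{(n+1)/4}).
\]
Given $a$, fix $n$ so that this is $O(\Omega^{-a})$. Regard each firing as a point $z=(t,k)$. Since $X(t-)$ is affine in the point measure, $\Upsilon$ is a finite sum of terms
\[
 \sum_{z_1,\dots,z_j\ \mathrm{distinct}}b(z_1,\dots,z_j),\qquad j\le C_n,\quad|b|\le\Omega^{C_n},
\]
with deterministic $b$. In particular, $\E_\Q\Upsilon^2$ is bounded by a power of $\Omega$. We may therefore remove the restriction to $G'$ and obtain
\[
 \E_xe^{\ii\omega\cdot X(\tau)}=\E_\Q[\Upsilon e^{\ii\omega\cdot X(\tau)}]+O(\Omega^{-a}).
\]

The multivariate Mecke formula~\cite[Theorem~4.4]{last} evaluates the expectation of a sum over distinct Poisson points by inserting those points and integrating against the intensity. Inserting a point multiplies $e^{\ii\omega\cdot X(\tau)}$ by a deterministic number of modulus one. Thus
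\[
 \bigl|\E_\Q[\Upsilon e^{\ii\omega\cdot X(\tau)}]\bigr|
 \le\Omega^{C_n'}\bigl|\E_\Q e^{\ii\omega\cdot X(\tau)}\bigr|
 =\Omega^{C_n'}\exp\Bigl(-\Omega\sum_k(1-\cos\omega\cdot\zeta_k)\int_0^\tau\lambda_k\,dt\Bigr).
\]
On the torus $\calS/\Lambda^*$, the function $\sum_k(1-\cos\omega\cdot\zeta_k)$ has one zero, with positive definite Hessian. It is therefore at least $\operatorname{dist}(\omega,\Lambda^*)^2/C$. The exponent is at most $-\Omega^{1/10}/C$, which proves the lemma.
\end{proof}

\subsection{The score to all orders}

\begin{theorem}[Polynomial expansion of the score]\label{thm:score}
There are polynomials $\sigma_{k,n}(\eta,\eta')$, with coefficients analytic in $\xi$, such that for every $n_0\ge0$,
\begin{equation}\label{eq:score}
 U_k=\sum_{n=-1}^{n_0-1}\eps^n\sigma_{k,n}(\eta,\eta')+O_*(\eps^{n_0}).
\end{equation}
The first is $\sigma_{k,-1}=\partial_k\xi_h\cdot\Sigma_0^{-1}(\eta'-\Phi_0\eta)$.
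\end{theorem}
\begin{proof}
If $|\eta|>\Omega^{1/10}$, any power of $\Omega$ is absorbed by $(1+|\eta|)^C$. In that case~\eqref{eq:score} follows from~\eqref{eq:crude} and Lemma~\ref{lem:moments}, whatever the polynomials are. Assume that $|\eta|\le\Omega^{1/10}$, let $\ell$ be large, and put $z=\eta'-\Phi_0\eta$.

\emph{Probabilities.} For $y\in x+\Lambda$ and $\eta'=\eps(y-\Omega\xi_h)$, lattice Fourier inversion gives
\[
 P(y)=\frac{|\Lambda|\eps^r}{(2\pi)^r}\int e^{-\ii\theta\cdot\eta'}\E_xe^{\ii\theta\cdot\eta_h}\,d\theta .
\]
Here $|\Lambda|$ is the covolume, and $\eps\theta$ ranges over the Voronoi cell of $\Lambda^*$. We use Lemma~\ref{lem:weak} with $g=1$ for $|\theta|\le\Omega^{1/10}$ and Lemma~\ref{lem:high} elsewhere. Extending the Gaussian integral to all of $\calS$ causes a negligible error. Uniformly in $y$ and $c$, we obtain $P=\widetilde P+O(\delta)$, where
\[
 \widetilde P(y)=|\Lambda|\eps^r\varphi(z)\sum_{0\le n<\ell}\eps^n\pi_n(\eta,z),\qquad
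 \delta=\Omega^{-(2\ell-\kappa)/10}.
\]
The polynomials $\pi_n$ have analytic coefficients, with $\pi_0=1$ and $\deg\pi_n\le3n$.

\emph{Derivatives.} At fixed $x$, $y$, and $\xi$, we have $\partial_kz=-\eps^{-1}\partial_k\xi_h-(\partial_k\Phi_0)\eta$. Since $\eps(1+|\eta|)^3$ is bounded, $\partial_k^2\widetilde P=O(\Omega)$. Together with~\eqref{eq:crude}, a difference quotient with step $\sqrt\delta/\Omega$ gives
\[
 \partial_kP=\partial_k\widetilde P+O(\Omega\sqrt\delta).
\]
Define $\sigma_{k,n}$ by formal division of the series $\partial_k\widetilde P$ by $\widetilde P$. These polynomials have degree at most $3n+4$ and do not depend on $\ell$ when $n\le\ell-2$. The term with $n=-1$ comes from differentiating $\varphi$ and is as stated.

Let $\sigma=\sum_{n\le\ell-2}\eps^n\sigma_{k,n}$. Then $\partial_k\widetilde P-\sigma\widetilde P$ is $\eps^r\varphi$ times a finite sum of terms $\eps^n\rho_n$, with $n\ge\ell-1$ and $\deg\rho_n\le3n+4$. On the window $|z|\le\Omega^{1/8}$, it is $O(\Omega^{1-\ell/8})$, and $\sigma=O(\Omega)$. The window has $O(\Omega^r)$ lattice points. Given $a$, we can therefore choose $\ell$ so that
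\[
 \sum_{|z|\le\Omega^{1/8}}|\partial_kP-\sigma P|=O(\Omega^{-a}).
\]

\emph{Moments.} Put $W=U_k-\sigma$. By~\eqref{eq:crude} and Lemma~\ref{lem:moments}, $\|W\|_\gamma=O(\Omega)$ for every $\gamma$, and the complement of the window has negligible probability. Hence $\E_x|W|=O(\Omega^{-a})$ and
\[
 \E_x|W|^\gamma\le(\E_x|W|)^{1/2}(\E_x|W|^{2\gamma-1})^{1/2}=O(\Omega^{\gamma-a/2}).
\]
For given $\gamma$ and $n_0$, take $a$ and $\ell$ large. The terms of $\sigma$ with $n\ge n_0$ are $O_*(\eps^{n_0})$ and may be dropped.
\end{proof}

% =============================================================================
\section{Weighted Rate Extraction near an Equilibrium}
\label{sec:estimator}
% =============================================================================

In this section and the next, $\xi=\xi^*$ is a positive equilibrium for the true rates. The volume tends to infinity through values for which the class $\Omega\xi^*+\calS$ contains integer points, and all data lie in this class. We write $L=L_0$, which no longer depends on time. Let $\calP_q$ denote the polynomials of degree at most $q$ on the class. This space has dimension $\binom{r+q}{q}$, and it can be constructed without knowing $c$ or $\xi^*$.

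\subsection{The rows that carry the rates}

\begin{defn}[Resolving order]\label{def:order}
The channels are \emph{nonredundant} if $H_v$ does not vanish identically on $(\xi^*+\calS)\times\calS$ for any $v\ne0$. The \emph{resolving order} $J$ is then the largest order of vanishing at $(\xi^*,0)$ of these restricted functions.
\end{defn}

Nonredundancy means that channels with a common jump vector have linearly independent monomials $\xi^{\nu_k}$ on $\xi^*+\calS$. It is automatic if the jump vectors are distinct or if there are no conservation laws.

\begin{remark}[Computing $J$]\label{rem:order}
We always have $J\le\kappa+M$. Indeed, the coefficient of some $(\xi-\xi^*)^\alpha$ with $|\alpha|\le\kappa$ is a nonzero combination of at most $M+1$ exponentials in $\theta$, and it vanishes to order at most $M$. If $\calS=\R^N$, we may use $\log\xi$ as a coordinate. Then $J$ is the least $j$ for which the integer matrix with entries $\nu_k^\alpha\zeta_k^\beta$, where $\beta\ne0$ and $|\alpha|+|\beta|\le j$, has rank $M$. Finally, suppose that the jump vectors are distinct and belong, up to sign, to one linearly independent set. The terms of degrees one and two in $\theta$ then show that $J\le2$.
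\end{remark}

Different rate combinations act at different orders in $\eps$. The next lemma separates them by the usual reduction to Smith normal form.

\begin{lemma}[Adapted rate directions]\label{lem:basis}
For nonredundant channels, there is an $M\times M$ matrix $D$ of Laurent polynomials in $\eps$, invertible for small $\eps>0$, with $\|D\|=O(\eps^{2-J})$ and the following property. For each column $D_l$ and each polynomial $f$ in $\eta$,
\begin{equation}\label{eq:basis}
 \calA(D_l)f=B_lf+O(\eps)
\end{equation}
coefficientwise. The differential operators $B_1,\dots,B_M$ are linearly independent, have weight at most $J$, and annihilate constants.
\end{lemma}
\begin{proof}
For a vector $v(\eps)$ of polynomials with $v(0)\ne0$, let $\eps^{j(v)-2}$ be the first power that occurs in the series~\eqref{eq:series} for $\calA(v(\eps))$. The coefficient of $\eps^{n-2}$ has weight at most $n$, and its part of weight $n$ is the degree-$n$ Taylor term of $H_{v(0)}$. Hence $j(v)\le J$.

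Among all $v_1,\dots,v_M$ whose values at zero form a basis, choose one that maximizes $\sum_lj_l$, where $j_l=j(v_l)$. Let $B_l$ be the leading coefficients. Suppose that $\sum_la_lB_l=0$ with $a\ne0$, and choose $l_0$ with $a_{l_0}\ne0$ and $j_{l_0}$ maximal. Replacing $v_{l_0}$ by $\sum_la_l\eps^{j_{l_0}-j_l}v_l$ preserves the basis property and raises $j_{l_0}$, a contradiction. Set $D_l=\eps^{2-j_l}v_l$.
\end{proof}

\subsection{Sampling schemes}

Write $\eta_i=\eps(X_i-\Omega\xi^*)$ and $\eta_i'=\eps(Y_i-\Omega\xi^*)$. We assume that every moment of $\eta_1$ is bounded as $\Omega\to\infty$, and that one of the following holds.
\begin{itemize}
\item[(S1)] The pairs are independent and identically distributed, and $\eta_1$ converges in law to a distribution $\mu$ with a density on $\calS$.
\item[(S2)] The pairs are consecutive on one trajectory, so $X_{i+1}=Y_i$, and all eigenvalues of $DF(\xi^*)|_\calS$ have negative real part. Here $\mu$ denotes the stationary Gaussian law of $L$.
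\end{itemize}
The estimator does not use $\mu$. Let $\E^0$ denote expectation when $\eta$ has law $\mu$ and $\eta'$ has conditional law $N(\Phi_0\eta,\Sigma_0)$.

\begin{lemma}[Sample averages]\label{lem:averages}
Let $m\to\infty$ with $m\le\Omega^C$, and let $W_i=W(X_i,Y_i)$.
\begin{itemize}
\item[(a)] If $W=O_*(\delta)$, then $m^{-1}\sum_iW_i=O_P(\delta)$. If also $\E_xW=0$ for all $x$, this average is $O_P(\delta m^{-1/2})$.
\item[(b)] For every polynomial $g$, we have $m^{-1}\sum_ig(\eta_i,\eta_i')\to\E^0g$ in probability.
\item[(c)] If $\E_xW=0$ for all $x$ and $W=g(\eta,\eta')+O_*(\eps)$ for a vector $g$ of polynomials, then $m^{-1/2}\sum_iW_i\Rightarrow N(0,\E^0gg^\top)$.
\end{itemize}
\end{lemma}
\begin{proof}
Under (S1), the moments of $(\eta_1,\eta_1')$ converge by Lemma~\ref{lem:weak}. The claims follow from the Markov and Chebyshev inequalities and Lyapunov's central limit theorem.

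Under (S2), choose an inner-product norm in which $\Phi_0$ is a strict contraction, and let $V=|\eta|^{2n}$. Lemma~\ref{lem:weak} gives
\[
 \calK_hV=e^{hL}V+O\bigl(\eps(1+|\eta|)^{2n+3+\kappa}\bigr).
\]
Put $b=1/(2\kappa+8)$. For large $\Omega$ and $|\eta|\le\Omega^b$, it follows that $\calK_hV\le\rho V+C$ with $\rho<1$. Let $\chi_i$ indicate that $|\eta_1|,\dots,|\eta_i|\le\Omega^b$, with $\chi_0=1$. By induction, $\E[\chi_{i-1}V(\eta_i)]$ is bounded uniformly in $i$. Hence $\Prb(\chi_m=0)\le Cm\Omega^{-2nb}\to0$ for large $n$. We may thus multiply the $i$th term of each sum by $\chi_i$. This bounds all moments and preserves martingale differences, which proves (a).

For a polynomial $f$, part (a) and Lemma~\ref{lem:weak} give
\[
 \frac1m\sum_i(e^{hL}f-f)(\eta_i)=\frac{f(\eta_m')-f(\eta_1)}m+o_P(1)=o_P(1).
\]
The eigenvalue $1$ of $e^{hL}$ is simple on each $\calP_n$. Every polynomial of $\mu$-mean zero therefore has the form $e^{hL}f-f$. This proves (b) for functions of $\eta$, and conditioning on $\eta_i$ with (a) proves it in general. Part (c) follows from the martingale central limit theorem~\cite[Corollary~3.1]{hall}, since the averaged conditional covariances converge by (b) and the fourth moments are bounded.
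\end{proof}

\subsection{The estimator}

Fix integers $p\ge1$ and $q\ge p+\kappa-1$. Then $\calA_k\calP_p\subset\calP_q$, so the rows of the generator that belong to $\calP_p$ are exact linear functions of $c$. Let $\bpsi$ be a basis of $\calP_q$ that begins with the constant and then completes a basis of $\calP_p$. As in~\cite{dp}, the rows of a matrix hold the coefficients of the images of the basis functions. Let $[\,\cdot\,]_p$ stack the rows of the nonconstant basis functions of $\calP_p$ into one vector, and let
\[
 \bM=\bigl(\,[\calA_1]_p\ \cdots\ [\calA_M]_p\,\bigr),\qquad\text{so that}\quad[\calA(c)]_p=\bM c .
\]

\begin{defn}[Weighted Koopman estimator]\label{def:estimator}
With $\widehat\bK$ and $\widehat\bA$ from~\eqref{eq:edmd}, and $\mathrm D\log$ the Fr\'echet derivative of the logarithm, let
\begin{equation}\label{eq:estimator}
\begin{aligned}
 \widehat z_i&=h^{-1}\Bigl[\mathrm D\log(\widehat\bK)
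  \bigl[(\bpsi(Y_i)-\widehat\bK\bpsi(X_i))\bpsi(X_i)^\top\widehat\bG_0^{-1}\bigr]\Bigr]_p,\\
 \widehat\bV&=\frac1m\sum_{i=1}^m\widehat z_i\widehat z_i^\top,\\
 \widehat c&=(\bM^\top\widehat\bV^{-1}\bM)^{-1}\bM^\top\widehat\bV^{-1}[\widehat\bA]_p .
\end{aligned}
\end{equation}
\end{defn}

A different choice of $\bpsi$ multiplies $\bM$, $[\widehat\bA]_p$, and every $\widehat z_i$ by the same invertible matrix, and so leaves $\widehat c$ unchanged. In the proofs we use the monomials in $\eta$. We identify matrices with operators on $\calP_q$, and $[\,\cdot\,]_p$ with restriction to $\calP_p$. The restrictions lie in
\[
 \calH=\{B:\calP_p\to\calP_q\text{ linear},\ B1=0\}.
\]

The operator $L$ does not raise degrees. Its eigenvalues on $\calP_q$ are the sums of at most $q$ eigenvalues of $DF(\xi^*)|_\calS$, with repetition allowed. We call the lag \emph{admissible} if
\begin{equation}\label{eq:admissible}
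 qh\,|\operatorname{Im}\lambda|<\pi\qquad\text{for every eigenvalue $\lambda$ of }DF(\xi^*)|_\calS .
\end{equation}
The principal logarithm then satisfies $\log e^{hA}=hA$ for all operators $A$ on $\calP_q$ near $L$~\cite{higham}. If the eigenvalues are real, every lag is admissible.

% =============================================================================
\section{Efficiency of the Koopman Logarithm}
\label{sec:efficiency}
% =============================================================================

Both the score and the error of the logarithm are governed by the map
\[
 \calW(B)=\int_0^he^{tL}Be^{(h-t)L}\,dt .
\]
On operators of $\calP_q$, it is the derivative of $A\mapsto e^{hA}$ at $L$. At an admissible lag, its inverse is $h^{-1}\mathrm D\log(e^{hL})$. Since $L$ preserves $\calP_p$ and annihilates constants, both maps act on $\calH$, where they are again inverse to each other.

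\subsection{Scores in the adapted directions}

Multiplication by $D$ magnifies the score by as much as $\eps^{2-J}$. The next result shows that all negative powers of $\eps$ cancel. This is where the full strength of Theorem~\ref{thm:score} is used.

\begin{proposition}[Limit scores]\label{prop:limit}
For nonredundant channels, there are polynomials $s_1,\dots,s_M$ of total degree at most $J$ such that
\begin{equation}\label{eq:limit}
 D_l\cdot U=s_l(\eta,\eta')+O_*(\eps),\qquad
 \E^0[s_lf(\eta')\mid\eta]=\calW(B_l)f(\eta)
\end{equation}
for every polynomial $f$.
\end{proposition}
\begin{proof}
Expand $\calK_{h-t}f$ by Lemma~\ref{lem:weak} with $\theta=0$ and $\ell=J+1$. The jump coefficients of $\calA(D_l)$ are $O_*(\eps^{-J})$, so this operator maps the remainder to $O_*(\eps)$. On the polynomial terms we use~\eqref{eq:basis}. Identity~\eqref{eq:duhamel} and Lemmas~\ref{lem:moments} and~\ref{lem:weak} then give
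\begin{equation}\label{eq:tested}
 \E_x[(D_l\cdot U)f(\eta')]=\calW(B_l)f(\eta)+O_*(\eps).
\end{equation}

By Theorem~\ref{thm:score}, $D_l\cdot U=\sum_{n\le0}\eps^n\rho_n+O_*(\eps)$ for finitely many polynomials $\rho_n$. Suppose that the lowest nonzero one has $n<0$. Multiply~\eqref{eq:tested} by $\eps^{-n}$, and let $\Omega\to\infty$ along states whose coordinate tends to a given $\eta\in\calS$. We obtain $\E^0[\rho_nf(\eta')\mid\eta]=0$ for all $f$ and $\eta$. Taking $f=\rho_n(\eta,\cdot)$ gives $\rho_n=0$, a contradiction. The same limit with $n=0$ proves~\eqref{eq:limit} for $s_l=\rho_0$.

Since $L$ has weight two, commutation with $L$ does not raise the weight. Hence $\calW(B_l)=\widetilde Be^{hL}$, where $\widetilde B=\int_0^he^{t\operatorname{ad}L}B_l\,dt$ has weight at most $J$. Applying $\widetilde B$ in the variable $\eta$ multiplies the kernel $\varphi(\eta'-\Phi_0\eta)$ by a polynomial of degree at most $J$. This polynomial satisfies the second identity in~\eqref{eq:limit}, which determines it. It therefore equals $s_l$.
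\end{proof}

\subsection{Projection bias at a fixed lag}

Let $\bG=\E^0[\bpsi(\eta)\bpsi(\eta)^\top]$, which is positive definite. For $f\in\calP_q$, define the innovation of a pair and its limit by
\begin{equation}\label{eq:innovation}
\begin{aligned}
 \calE_if&=\bigl(f(Y_i)-\calK_hf(X_i)\bigr)\,\bpsi(X_i)^\top\bG^{-1}\bpsi,\\
 \calE f&=\bigl(f(\eta')-e^{hL}f(\eta)\bigr)\,\bpsi(\eta)^\top\bG^{-1}\bpsi .
\end{aligned}
\end{equation}
The linear functionals of $[\calE]_p$ are exactly the polynomials
\begin{equation}\label{eq:functionals}
 \sum_{1\le|\alpha|\le p}\bigl(\eta'^\alpha-e^{hL}\eta^\alpha\bigr)g_\alpha(\eta),\qquad g_\alpha\in\calP_q .
\end{equation}
Such a polynomial is zero only if every $g_\alpha$ is zero. Since the limit pair has a density, the covariance $\Gamma$ of $[\calE]_p$ is positive definite. So is $\bV=\calW^{-1}\Gamma\calW^{-\top}$.

\begin{proposition}[Linearization of the logarithm]\label{prop:linear}
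Assume (S1) or (S2), let $h$ be admissible, and let $m\to\infty$ with $m\le\Omega^C$. With probability tending to one, $\widehat\bA$ is defined. Moreover, $\widehat\bV\to\bV$ in probability, $m^{-1/2}\sum_i[\calE_i]_p\Rightarrow N(0,\Gamma)$, and
\begin{equation}\label{eq:linear}
 [\widehat\bA]_p-\bM c
 =\calW^{-1}\frac1m\sum_{i=1}^m[\calE_i]_p+o_P(m^{-1/2})+O_P(\eps^{q+1-p}).
\end{equation}
\end{proposition}
\begin{proof}
Let $A_q$ be $\calA(c)$ on $\calP_q$, followed by deletion of the monomials in $\eta$ of degree above $q$. Then $A_q\to L$, and $A_q=\calA(c)$ on $\calP_p$. Each term of $L_n$ has weight at most $n+2$ and contains a derivative. It therefore raises the degree by at most $n$.

Call a family of operators \emph{graded} if its block from degree $n$ to degree $n'$ is $O(\eps^{\max\{n'-n,0\}})$. Equivalently, it is bounded and remains bounded when that block is multiplied by $\eps^{n-n'}$. This rescaling is a similarity transformation. Since $A_q$ is graded, so is $e^{tA_q}$. By Cramer's rule, $(z-e^{hA_q})^{-1}$ is graded, uniformly for $z$ in a compact set that avoids the spectrum of $e^{hL}$.

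On monomials of degree $n'\le q$, the operator $\calA(c)-A_q$ is $O(\eps^{q+1-n'})$. For a monomial $f$ of degree $n\le q$, Duhamel's formula and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:defect}
 \calK_hf-e^{hA_q}f
 =\int_0^h\calK_t(\calA(c)-A_q)e^{(h-t)A_q}f\,dt
 =O_*(\eps^{q+1-n}).
\end{equation}
The function $\widehat\bK f$ is the least-squares fit in $\calP_q$ to the values $f(Y_i)$ at the points $X_i$. By Lemma~\ref{lem:averages}, $\widehat\bG_0\to\bG$ and
\[
 \widehat\bK-e^{hA_q}=\overline\calE+o_P(m^{-1/2})+\Delta,\qquad
 \overline\calE=\frac1m\sum_i\calE_i=O_P(m^{-1/2}).
\]
Here $\Delta f$ is the least-squares fit to~\eqref{eq:defect}, so $\Delta$ is $O_P(\eps^{q+1-n})$ on degree $n$. In particular, $\widehat\bK\to e^{hL}$ in probability.

We now use the resolvent form of the logarithm, as in~\cite{dp}. On a fixed contour around the spectrum of $e^{hL}$,
\[
 \log\widehat\bK-hA_q
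 =\frac1{2\pi\ii}\oint\log z\,(z-\widehat\bK)^{-1}(\widehat\bK-e^{hA_q})(z-e^{hA_q})^{-1}\,dz .
\]
The last resolvent is graded, so $\Delta(z-e^{hA_q})^{-1}$ is $O_P(\eps^{q+1-p})$ on $\calP_p$. In the term containing $\overline\calE$, both resolvents may be replaced by $(z-e^{hL})^{-1}$ at a cost of $o_P(m^{-1/2})$. That term becomes $\mathrm D\log(e^{hL})[\overline\calE]=h\calW^{-1}\overline\calE$, which proves~\eqref{eq:linear}.

Each $\widehat z_i$ is one polynomial evaluated at $(\eta_i,\eta_i')$, and its coefficients converge in probability to those of $\calW^{-1}[\calE]_p$. Lemma~\ref{lem:averages}(b) gives $\widehat\bV\to\bV$. Part (c) of that lemma gives the normal limit.
\end{proof}

\begin{remark}[Closure depth and volume]
If $q=p+j(\kappa-1)$, the dictionary contains the first $j$ generator images of $\calP_p$. It thus has closure depth $j$ on these rows in the sense of~\cite{dp}. There, added observables raise the order of the bias in $h$. By~\eqref{eq:linear}, each added degree also improves the bias bound by a factor $\Omega^{-1/2}$ at fixed $h$.
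\end{remark}

\subsection{Attainment of the Cram\'er--Rao bound}

Let $U^{(i)}=U(X_i,Y_i)$. The score of the exact transition likelihood is $\sum_iU^{(i)}$, and its conditional Fisher information is
\[
 I_m=\sum_{i=1}^m\E\bigl[U^{(i)}U^{(i)\top}\mid X_i\bigr].
\]

\begin{theorem}[Efficiency with a fixed dictionary]\label{thm:main}
Let Assumption~\ref{ass:growth} hold, let $\xi^*$ be a positive equilibrium, and let the channels be nonredundant with resolving order $J$. Fix $p\ge J$, $q\ge p+\kappa-1$, and an admissible lag $h$. Suppose that the data satisfy (S1) or (S2), and that
\[
 \Omega\to\infty,\qquad m\to\infty,\qquad m=o(\Omega^{q+1-p}).
\]
With probability tending to one, $\widehat c$ is defined and $I_m$ is invertible. Moreover,
\begin{equation}\label{eq:efficient}
 I_m^{1/2}\Bigl(\widehat c-c-I_m^{-1}\sum_{i=1}^mU^{(i)}\Bigr)\longrightarrow0
 \quad\text{in probability}.
\end{equation}
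For every deterministic sequence $w=w_\Omega\ne0$,
\begin{equation}\label{eq:normal}
 \frac{w^\top(\widehat c-c)}{(w^\top I_m^{-1}w)^{1/2}}\Longrightarrow N(0,1).
\end{equation}
Finally, $\widehat c-c=O_P(\Omega^{(J-2)/2}m^{-1/2})$. Under (S1), $I_m$ may be replaced by its expectation.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basis}, $\bM D$ converges to the matrix $\bB$ with columns $[B_l]_p$. A differential operator of order at most $p$ is determined by its action on $\calP_p$. Since the $B_l$ are independent and $J\le p$, the matrix $\bB$ has full column rank.

Let $s=(s_1,\dots,s_M)^\top$. Each $s_l$ has degree at most $p$, and it has conditional mean zero by~\eqref{eq:limit} with $f=1$. It therefore has the form~\eqref{eq:functionals}. Hence $s=\bC[\calE]_p$ for a constant matrix $\bC$. For $f\in\calP_p$, the polynomial $\calW(B_l)f$ lies in $\calP_q$. By~\eqref{eq:limit} and~\eqref{eq:innovation},
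\[
 \E^0[s_l\,\calE f]
 =\E^0\bigl[(\calW(B_l)f)(\eta)\,\bpsi(\eta)^\top\bigr]\bG^{-1}\bpsi
 =\calW(B_l)f .
\]
In matrix form, $\Gamma\bC^\top=\calW\bB$. Thus $\bC^\top$ has full column rank, and
\[
 \mathcal I\coloneqq\E^0ss^\top=\bC\Gamma\bC^\top
\]
is positive definite. The same identity gives $\bB^\top\bV^{-1}=\bC\calW$, and hence
\begin{equation}\label{eq:key}
 \bB^\top\bV^{-1}\bB=\mathcal I,\qquad\bB^\top\bV^{-1}\calW^{-1}=\bC .
\end{equation}

Because the fit is linear in $c$, we have the exact relation
\[
 D^{-1}(\widehat c-c)
 =\bigl((\bM D)^\top\widehat\bV^{-1}\bM D\bigr)^{-1}(\bM D)^\top\widehat\bV^{-1}
 \bigl([\widehat\bA]_p-\bM c\bigr).
\]
The condition on $m$ makes the bias in~\eqref{eq:linear} equal to $o_P(m^{-1/2})$. Proposition~\ref{prop:linear} and~\eqref{eq:key} give
\[
 \sqrt m\,D^{-1}(\widehat c-c)=\mathcal I^{-1}m^{-1/2}\sum_i\bC[\calE_i]_p+o_P(1).
\]
Both $\bC[\calE_i]_p$ and $D^\top U^{(i)}$ are conditionally centered and equal $s(\eta_i,\eta_i')+O_*(\eps)$. Lemma~\ref{lem:averages} therefore yields
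\begin{equation}\label{eq:scaled}
\begin{gathered}
 \sqrt m\,D^{-1}(\widehat c-c)
 =\mathcal I^{-1}m^{-1/2}\sum_iD^\top U^{(i)}+o_P(1)\Longrightarrow N(0,\mathcal I^{-1}),\\
 m^{-1}D^\top I_mD\longrightarrow\mathcal I\quad\text{in probability}.
\end{gathered}
\end{equation}
Under (S1), the second limit also holds for $\E I_m$. That limit makes $|I_m^{1/2}y|$ comparable to $\sqrt m\,|D^{-1}y|$, uniformly in $y$, and~\eqref{eq:efficient} follows. To obtain~\eqref{eq:normal}, apply~\eqref{eq:scaled} along subsequences on which $D^\top w/|D^\top w|$ converges. The error bound follows from $\|D\|=O(\eps^{2-J})$.
\end{proof}

\begin{remark}[Longer lags]
Admissibility was used only to obtain a holomorphic logarithm near the spectrum of $e^{hL}$ with $\log e^{hL}=hL$. Such a branch exists unless two eigenvalues of $hL|_{\calP_q}$ differ by a nonzero integer multiple of $2\pi\ii$. The theorem therefore holds at every lag outside a discrete set, provided that this branch is supplied.
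\end{remark}

Table~\ref{tab:examples} gives the smallest dictionaries allowed by the theorem for three networks of~\cite{dp} and for the Schl\"ogl network
\begin{equation}\label{eq:schlogl}
 \varnothing\rightleftharpoons X,\qquad2X\rightleftharpoons3X .
\end{equation}
The values of $J$ follow from Remark~\ref{rem:order}. For~\eqref{eq:schlogl}, the linear noise approximation at an equilibrium has three parameters, so it cannot identify the four rates. Theorem~\ref{thm:main} still gives consistent and efficient estimates when $\Omega\ll m\ll\Omega^3$.

\begin{table}[htbp]
\centering
\footnotesize
\caption{Dictionaries with $p=J$ and $q=J+\kappa-1$, for sampling near a positive equilibrium. Each further degree extends the sample-size range by a factor $\Omega$.}
\label{tab:examples}
\begin{tabular}{lrrrrrl}
\toprule
Network & $r$ & $\kappa$ & $J$ & $q$ & Observables & Efficient for\\
\midrule
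Reversible dimerization & 1 & 2 & 2 & 3 & 4 & $1\ll m\ll\Omega^2$\\
Brusselator & 2 & 3 & 2 & 4 & 15 & $1\ll m\ll\Omega^3$\\
MAPK cascade, fixed stimulus & 5 & 2 & 2 & 3 & 56 & $1\ll m\ll\Omega^2$\\
Schl\"ogl & 1 & 3 & 3 & 5 & 6 & $1\ll m\ll\Omega^3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with species-row extraction}

Let $\calS=\R^N$. Under the rank condition of~\cite{dp}, there is a vector $w$ with $w\cdot\zeta_k=1$ and $w\cdot\zeta_{k'}=0$ for every other channel with $\nu_{k'}=\nu_k$. The species-row estimate $\widetilde c_k$ is the coefficient of $\phi_k$ when $\widehat\bA(w\cdot x)$ is expanded in factorial monomials.

\begin{corollary}[Error of the species rows]\label{cor:species}
In this setting, use the dictionary $\calP_q$ with $q\ge\kappa$. Assume (S1) or (S2), let $h$ be admissible, and let $m\to\infty$ with $m=o(\Omega^q)$. Then $\sqrt m\,\Omega^{-(q-1)/2}(\widetilde c_k-c_k)$ converges to a centered normal law with positive variance.
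\end{corollary}
\begin{proof}
By Proposition~\ref{prop:linear} with $p=1$, the polynomial $\rho=\sqrt m(\widehat\bA-\calA(c))(w\cdot\eta)$ converges to a centered Gaussian element of $\calP_q$ with nonsingular covariance. Let $\rho_q$ be its part of degree $q$, and put $y=x/\Omega$. Then
\[
 \Omega^{-1}\sqrt m\,(\widehat\bA-\calA(c))(w\cdot x)
 =\eps\,\rho\bigl((y-\xi^*)/\eps\bigr)
 =\eps^{1-q}\bigl(\rho_q(y-\xi^*)+O_P(\eps)\bigr).
\]
The scaled factorial basis converges to the monomials in $y$, with $\phi_k/\Omega\to y^{\nu_k}$. Since $\xi^*$ is positive and $q\ge|\nu_k|$, the coefficient of $y^{\nu_k}$ in $\rho_q(y-\xi^*)$ is a nonzero linear functional of $\rho$.
\end{proof}

For the Brusselator sampled near its equilibrium, the species rows of the ten-function cubic dictionary thus have error of order $\Omega m^{-1/2}$. The weighted estimator with fifteen functions has error $O_P(m^{-1/2})$ over the same range of sample sizes.

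% =============================================================================
\section{Sampling Away from Equilibrium}
\label{sec:general}
% =============================================================================

We now ask how much information the moment matrices retain under general sampling. Let the pairs be independent copies of $(X,Y)$. Treat the law of $X$ as known, and assume that $X/\Omega$ lies in a fixed compact box $\Xi\subset(0,\infty)^N$. Let $\calG_q$ be the span of the products $f(Y)g(X)$, where $f$ and $g$ are polynomials on $\R^N$ of degree at most $q$. The entries of $\widehat\bG_1$ are the sample means of a spanning set of $\calG_q$.

\begin{defn}[Retained information]
Let $I=\E UU^\top$ be the Fisher information of one pair. The \emph{retained information} $I^{(q)}$ is the covariance of the $L^2$ projection of $U$ onto $\calG_q$.
\end{defn}

This is the usual information of a set of moments~\cite{hansen,godambe}. When it is invertible, its inverse is the asymptotic covariance of the optimally weighted method of moments at fixed $\Omega$.

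\begin{theorem}[Logarithmic degree suffices]\label{thm:general}
Let Assumption~\ref{ass:growth} hold, and fix any $h>0$ and $a>0$. There is a constant $C_a$, independent of the law of $X$, such that for large $\Omega$ and $q\ge C_a\log\Omega$,
\begin{equation}\label{eq:loss}
 0\preceq I-I^{(q)}\preceq\Omega^{-a}\,\mathrm{Id}.
\end{equation}
If $X/\Omega$ lies within $\Omega^{-1/4}$ of a fixed finite subset of $\Xi$, then~\eqref{eq:loss} holds for a degree $q$ independent of $\Omega$.
\end{theorem}
\begin{proof}
The matrix $I-I^{(q)}$ is the covariance of the projection residual. It suffices to approximate each $U_k$ in $L^2$ by an element of $\calG_q$, up to an arbitrary power of $\eps$.

Apply Theorem~\ref{thm:score} with $\xi=X/\Omega$ and $\eta=0$, so that $\eta'=\eps^{-1}(Y/\Omega-\xi_h)$. Up to $O(\eps^{n_0})$ in $L^2$, the score is a finite sum of terms
\[
 \eps^n\,b(X/\Omega)\,(Y/\Omega)^\alpha,\qquad n\in\Z .
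\]
Neither the exponents nor the analytic functions $b$ depend on $\Omega$, and $Y/\Omega$ has bounded moments. A function analytic near a box has polynomial approximations of degree $q$ with uniform error $O(e^{-q/C})$~\cite{trefethen}. Replacing each $b$ by such an approximation proves the first claim.

For the second, replace $b$ by a polynomial that matches its derivatives of order less than $j$ on the finite set. The error is $O(\Omega^{-j/4})$, and a large fixed $j$ suffices.
\end{proof}

The retained fraction therefore tends to one in every unit direction whose information is much larger than $\Omega^{-a}$. For a continuum of initial concentrations, a fixed degree can fail.

\begin{proposition}[A fixed degree need not suffice]\label{prop:schlogl}
Give the network~\eqref{eq:schlogl} the positive rates for which
\[
 F(\xi)=-(\xi-1)(\xi-2)(\xi-2-\sqrt2).
\]
Let $X$ be uniform on the integers in $[\Omega,2\Omega]$. For every $h>0$ and every fixed $q$, we have $I^{(q)}=O(1)$, whereas $c^\top Ic/\Omega$ has a positive limit.
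\end{proposition}
\begin{proof}
We first show that no nonzero polynomial vanishes on the graph of $\xi\mapsto\xi_h$ over $(1,2)$. Otherwise, $u=\xi$ and $v=\xi_h$ extend to nonconstant meromorphic functions on a compact connected Riemann surface, with $du/F(u)=dv/F(v)$. Let $r_1<r_2<r_3$ be the roots of $F$. The poles of $du/F(u)$ are the points where $u=r_j$. At such a point of multiplicity $n$, the residue is $n/F'(r_j)$. The numbers $F'(r_j)$ are $-(1+\sqrt2)$, $\sqrt2$, and $-(2+\sqrt2)$, and their pairwise ratios are irrational. Hence $u$ and $v$ take each value $r_j$ at the same points and with the same multiplicities.

It follows that $(u-r_1)/(u-r_2)$ and $(v-r_1)/(v-r_2)$ have the same zeros and poles, and so are proportional. They agree where $u=r_3$. Thus $u=v$, which is impossible because $F$ has no zero in $(1,2)$.

Let $g$ be a polynomial of degree at most $q$ in each of two variables. The variance of $g(X/\Omega,Y/\Omega)$ converges to that of $g(\xi,\xi_h)$, with $\xi$ uniform on $(1,2)$. By the first part, this limit is a positive definite quadratic form on such polynomials modulo constants. Given $X$, put $\xi=X/\Omega$. Then $g(X/\Omega,Y/\Omega)-g(\xi,\xi_h)=O_*(\eps)$, while $U$ is centered and $O_*(\eps^{-1})$. Hence $\E[Ug]=O(1)$, and $I^{(q)}=O(1)$.

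Scaling all rates rescales time, so $c\cdot\nabla_c\xi_h=hF(\xi_h)$. The first term of~\eqref{eq:score} gives $c^\top Ic/\Omega\to h^2\int_1^2F(\xi_h)^2\Sigma_0^{-1}\,d\xi>0$.
\end{proof}

Both matrices in~\eqref{eq:gram} consist of sample means of elements of $\calG_{2q}$. The loss in this example therefore occurs before the logarithm is taken, and a different weighting of its rows cannot repair it.

% =============================================================================
\section{Discussion and Conclusions}
\label{sec:discussion}
% =============================================================================

At large volume, the statistical cost of a small Koopman matrix depends on where the states are sampled. Near a positive equilibrium, under the hypotheses of Theorem~\ref{thm:main}, there is no first-order cost. The rescaled scores converge to polynomials of degree at most $J$, and these are linear functions of the EDMD innovations. The logarithm turns the innovations into additive errors in a model that is linear in the rates. One weighted fit then agrees to first order with the estimator defined by the exact score.

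For dispersed initial states, the dictionary must also resolve the deterministic flow to the accuracy of the fluctuations. A fixed polynomial degree can fail to do so. A degree of order $\log\Omega$ suffices on any compact set of positive concentrations, and it requires only $O((\log\Omega)^N)$ observables. Theorem~\ref{thm:general} concerns the information in the moment matrices. We have not shown that the matrix logarithm extracts that information away from equilibrium.

All results are asymptotic in $\Omega$ for a fixed network and lag. We have not estimated the constants or run numerical experiments. In particular, the theorems do not predict the efficiency of the weighted estimator in the 13-state example or in the transient experiments of~\cite{dp}.

\paragraph{Future work}
Explicit constants would show at which copy numbers the limit becomes accurate. The smallest degree needed under dispersed sampling remains open between $q\to\infty$ and $q=O(\log\Omega)$. Limit cycles, species that stay at low copy number, and partial or noisy observation each require further analysis.

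\end{document}
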